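\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\br}{\bm{r}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\be}{\bm{e}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\op}[1]{\ensuremath{\mathsf{#1}}}
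\newcommand{\SR}{\op{Sketch}-\op{RONS}}
\newcommand{\PR}{\op{Pool}-\op{RONS}}

\title{Relaxed Online Newton Step for Portfolio Selection:\\
Optimal Regret in Quadratic Time and Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online portfolio selection, a learner repeatedly divides its wealth among $d$ assets and competes with the best constantly rebalanced portfolio. The optimal regret after $T$ rounds is of order $d\ln T$. Among algorithms whose cost does not grow with $T$, the cheapest one known to attain this order takes $O(d^5)$ operations per round and stores $O(d^3)$ numbers. We give an algorithm that takes $O(d^2)$ operations in every round and stores $O(d^2)$ numbers. It uses one random bit per round. With probability $1-\delta$, its regret is $O(d\ln(2+T/d)+\ln(1/\delta))$ for all $T$ at once, for arbitrary and adaptively chosen returns. A deterministic variant has regret $O(d\ln(2+T/d))$ with $O(d^3)$ time per round and $O(d^3)$ space. The results rest on two tools. One is an Online Newton Step that scales down outdated rank-one terms of its Hessian, so that the price of each term is linear rather than quadratic in the comparator. The other is a random-sign compression of the gradients, which an exact martingale controls for all comparators together.
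\end{abstract}

\section{Introduction}

Online portfolio selection is a game between a learner and a market with $d\ge2$ assets. In round $t$, the learner commits to a probability vector $\bm p_t$ over the assets. The market answers with a nonzero vector of returns $\br_t\in\R^d_{\ge0}$, and the learner is charged $-\ln\ip{\br_t}{\bm p_t}$. The regret after $T$ rounds is the amount by which the total charge exceeds that of a fixed portfolio chosen in hindsight. Cover's Universal Portfolio \cite{cover} keeps it at $O(d\ln T)$. For $T\ge d$, the minimax regret is of order $d\ln(2+T/d)$ \cite{oc,os}.

The difficulty is computational. The Universal Portfolio is defined by integrals over the simplex, and its implementation by sampling \cite{kv} costs a high power of $T$ per round. The Online Newton Step (ONS) \cite{hak} needs only a rank-one matrix update and a projection, but its regret bound is proportional to the largest gradient norm $G$, which can be arbitrarily large. Soft-Bayes \cite{oll} runs in linear time and does not depend on $G$, but its regret bound grows like $\sqrt T$.

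Luo, Wei and Zheng \cite{lwz} obtained regret $O(d^2\ln^4T)$ without sampling, and asked whether the optimal regret can be had at the cost of ONS. Mhammedi and Rakhlin \cite{mr} removed the polynomial dependence on $T$ from the cost of a round: their main theorem gives regret $O(d^2\ln^5T)$ with $O(d^3\ln^2T)$ operations per round. BISONS \cite{zak} has regret $O(d^2\ln^2T)$, also without a polynomial dependence on $T$ in the cost. VB-FTRL \cite{jog} reaches $O(d\ln(T+d))$, but it reads all past returns in every round.

The best result we know of is a recent preprint of Jouanne, Santoni and Scullin \cite{jss}. They give deterministic algorithms with regret $O(d\ln(dT))$ whose cost depends on $d$ alone. The fastest takes $O(d^5)$ operations per round and keeps $O(d^2)$ past return vectors. They leave open whether the optimal regret can be made cheap in $d$, and in particular whether $O(d)$ stored rounds suffice. Table~\ref{tab} summarizes these results.

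\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Algorithm & Regret & Time per round & Space & Reference\\
\midrule
Universal Portfolio & $d\ln T$ & $d^4T^{14}$ & $dT$ & \cite{cover,kv}\\
ONS & $Gd\ln T$ & $d^{3.5}$ & $d^2$ & \cite{hak}\\
Soft-Bayes & $\sqrt{dT\ln d}$ & $d$ & $d$ & \cite{oll}\\
Ada-BARRONS & $d^2\ln^4T$ & $d^{2.5}T+d^{3.5}$ & $dT$ & \cite{lwz}\\
AdaMix+DONS & $d^2\ln^5T$ & $d^3\ln^2T$ & $d^2\ln^2T$ & \cite{mr}\\
BISONS & $d^2\ln^2T$ & $\mathrm{poly}(d)$ & $\mathrm{poly}(d)$ & \cite{zak}\\
VB-FTRL & $d\ln(T+d)$ & $d^2T+d^3$ & $dT+d^2$ & \cite{jog}\\
Algorithm Q & $d^2\ln T$ & $d^3$ & $d^2$ & \cite{jss}\\
Algorithm $\hat{\mathrm R}_2$ & $d\ln(dT)$ & $d^5$ & $d^3$ & \cite{jss}\\
\midrule
\SR{} (randomized) & $d\ln(2+T/d)$ & $d^2$ & $d^2$ & Thm.~\ref{thm:main}\\
\quad with batching & $d^2\ln(2+T/d)$ & $d$ & $d^2$ & Cor.~\ref{cor:batch}\\
\PR{} (deterministic) & $d\ln(2+T/d)$ & $d^3$ & $d^3$ & Thm.~\ref{thm:det}\\
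\bottomrule
\end{tabular}
\caption{Orders of regret and cost, omitting logarithmic factors due to inner solvers. The space of AdaMix+DONS is stated as $d\ln^2T$ in \cite{mr}. Each of its base learners stores a matrix, so we list the count given in \cite{jss}.}
\label{tab}
\end{table}

\paragraph{Contributions.}
We answer the question of \cite{lwz} affirmatively. Our main algorithm (Theorem~\ref{thm:main}) takes $O(d^2)$ operations in every round, which is the cost of one rank-one update, and stores $O(d)$ vectors. It solves no optimization problem and does not need the horizon. It is randomized: with probability $1-\delta$, its regret is $O(d\ln(2+T/d)+\ln(1/\delta))$ for all $T$, even if the market sees all past coin flips. Batching the rounds gives regret $O(d^2\ln(2+T/d))$ with $O(d)$ operations per round (Corollary~\ref{cor:batch}).

Without randomness, we obtain regret $O(d\ln(2+T/d))$ with $O(d^3)$ time per round and $O(d^3)$ space (Theorem~\ref{thm:det}). This lowers the running time of \cite{jss} by a factor $d^2$, and the regret of \cite{mr} by a factor $d\ln^4T$.

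These are results about orders of growth. Our constants are very large, and the one in the regret is much larger than that of \cite{jss}. As in the earlier work, we count exact operations on real numbers. We do not know whether a deterministic algorithm can attain the optimal regret in $O(d^2)$ time and space.

\paragraph{Outline.}
Notation and elementary facts are collected in \S\ref{sec:prelim}. In \S\ref{sec:sketch}, we explain the obstacles informally and say which ideas come from earlier work. The algorithms and their guarantees are stated in \S\ref{sec:alg}. The appendices contain all proofs.

\section{Preliminaries}\label{sec:prelim}

Let $n\coloneqq d-1$. As in \cite{mr}, we describe a portfolio by its first $n$ coordinates:
\[
\cC\coloneqq\{\bu\in\R^n_{\ge0}:\ip{\one}{\bu}\le1\},\qquad
\bar\bu\coloneqq(u_1,\dots,u_n,1-\ip{\one}{\bu}),\qquad
\pi_i(\bu)\coloneqq\bar u_i\quad(i\in[d]).
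\]
The functions $\pi_i$ are affine on all of $\R^n$. If the learner plays $\bu_1,\bu_2,\ldots\in\cC$, its regret against $\bu\in\cC$ is
\[
\Reg_T(\bu)\coloneqq\sum_{t=1}^T\ln\bigl(1+z_t(\bu)\bigr),
\qquad\text{where}\quad
z_t(\bu)\coloneqq\frac{\ip{\br_t}{\bar\bu}}{\ip{\br_t}{\bar\bu_t}}-1 .
\]
Our algorithms only play portfolios with positive entries, so $z_t$ is well defined. It is affine, it vanishes at $\bu_t$, and $z_t\ge-1$ on $\cC$. We measure the concavity of the logarithm in two ways. Let $\mu(x)\coloneqq\min\{|x|,x^2\}$.

\begin{lemma}\label{lem:scalar}
For all $z\ge-1$, we have $\ln(1+z)\le z-\ln\cosh(z/2)$ and $\ln(1+z)\le z-\mu(z)/4$.
\end{lemma}

\paragraph{Mixtures and Martingales.}
Let $\nu$ be the uniform probability measure on $\cC$. The next lemma is the volume argument of Blum and Kalai \cite{bk}.

\begin{lemma}\label{lem:volume}
For all $\cN\subseteq[T]$ and $\bu\in\cC$,
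\[
\prod_{t\in\cN}(1+z_t(\bu))\le e^d(1+T/d)^d\int\prod_{t\in\cN}(1+z_t(\bv))\,\mathrm d\nu(\bv).
\]
\end{lemma}

We also use Ville's inequality \cite{ville}: a nonnegative supermartingale $(X_t)$ with $X_0=1$ satisfies $\Pr[\sup_tX_t\ge a]\le1/a$ for all $a>0$.

\paragraph{Randomness and Cost.}
After $\br_t$ is revealed, the learner draws a uniform sign $\eps_t\in\{-1,1\}$, independent of everything before it. The vector $\br_t$ may depend on $\bu_t$ and on the whole past, including $\eps_1,\dots,\eps_{t-1}$. Time is the number of arithmetic operations, square roots and comparisons. Space is the number of stored reals.

\paragraph{Additional Notation.}
We write $\|\bv\|_A\coloneqq(\bv^\top A\bv)^{1/2}$, $[x]_+\coloneqq\max\{x,0\}$ and
\[
L_T\coloneqq d\ln(2+T/d).
\]
The notation $O(\cdot)$ hides absolute constants only. In particular, $d=O(L_T)$.

\section{Background, Obstacles, and Sketch of the Solution}\label{sec:sketch}

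This section is informal, and the proofs do not rely on it.

\subsection{Newton Steps and Restarts}

A Newton step $\bw\leftarrow\bw+H^{-1}\nabla z_t$ controls the linear term $z_t(\bu)$ at the price $\frac12\|\nabla z_t\|_{H^{-1}}^2$. ONS keeps these prices small by adding a multiple of $\nabla z_t\nabla z_t^\top$ to $H$, which adds a multiple of $z_t(\bu)^2$ to the regret bound. The logarithm refunds only about $\mu(z_t(\bu))$. This is not enough in rounds where $\bu$ does far better than the learner.

The algorithms of \cite{lwz,mr,zak} deal with this by restarting, or by aggregating restarted copies. They pay for a restart with a logarithmic barrier of weight at least $d$ on each of the $d$ assets, which leads to the factor $d^2$ in their regret. The algorithms of \cite{jss} keep the rounds of large leverage individually and merge the others into one matrix. When the iterate has moved far, a \emph{soft restart} scales this matrix down, and the displacement pays for the lost curvature. Their iterate approximately minimizes a potential with a log-determinant term, as in \cite{jog}.

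\subsection{Relaxing One Term at a Time}

We keep $H$ as a sum of terms $\nabla\phi\nabla\phi^\top/\tau$, where $\phi$ is affine and vanishes at the iterate when it is inserted. Once $|\phi(\bw)|$ exceeds $\tau$, we recenter $\phi$ and scale it down without moving $\bw$. This is a rank-one form of the soft restart of \cite{jss}. It is also close to the \emph{curvature revocation} that Sakaue \cite{sakaue} uses for small-loss regret bounds. We show that, under this rule, a term costs at most $2|\phi(\bu)|$ over its whole life, and each relaxation lowers the regret bound by $\tau/5$.

No barrier is needed. When the ellipsoid $\{\bu:\|\bu-\bw\|_H\le1\}$ crosses a facet of $\cC$, we insert a term for that facet. Terms of very small leverage are deleted. Both moves are borrowed from cutting-plane methods, in particular Vaidya's \cite{vaidya}.

\paragraph{Why the usual potential fails.}
One would like to count insertions by the growth of $\ln\det H$. An insertion raises it by about $1/\tau$, whereas a relaxation can lower it by a constant. Rebuilding then takes about $\tau$ insertions, and these cost more than the gain $\tau/5$, however $\tau$ is chosen.

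\paragraph{Our approach.}
We give a term a much larger $\tau$ after its first relaxation, so that its later relaxations pay for themselves. For first relaxations, we use a potential that anticipates them: a minimum of penalized log-determinants over all sets of terms that could still undergo one. This minimum appears only in the analysis.

\subsection{Avoiding the Storage of Past Returns}

To keep only $O(d)$ terms, each new term must have constant leverage, and a single round may have much less. We therefore accumulate $Z=\sum_t\eps_tz_t$ until $\|\nabla Z\|_{H^{-1}}$ reaches a constant, and then insert one term for the whole group. Random signs are a standard sketching device \cite{ams,ccf}. They have been used for Huber-type losses \cite{cw} and to speed up ONS \cite{lacl}.

Here the sketch must be valid for all comparators and against an adaptive market, with no loss of logarithmic factors. This is possible because a term costs a multiple of $|Z(\bu)|$, and not of $Z(\bu)^2$. Up to an additive constant, the cost is $\ln\cosh(Z(\bu)/2)$, and
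\begin{equation}\label{eq:cosh}
\E_\eps\cosh(a+\eps b)=\cosh(a)\cosh(b).
\end{equation}
Hence the exponential of the total cost minus the refund from Lemma~\ref{lem:scalar} is a martingale for each $\bu$. We then integrate over $\bu$, as in the method of mixtures \cite{robbins}.

\section{A Quadratic-Time Algorithm for Online Portfolio Selection}\label{sec:alg}

The main algorithm has two components. The base algorithm (\S\ref{sec:base}) takes Newton steps and occasionally needs a repair. A standby learner (\S\ref{sec:standby}) plays while a repair is made. We combine them in \S\ref{sec:final} and give the deterministic variant in \S\ref{sec:det}.

\subsection{Base Algorithm: Relaxed Online Newton Step (\op{RONS})}\label{sec:base}

Fix $\tau_0\coloneqq2^{10}$ and $\tau_1\coloneqq2^{23}$. A \emph{row} is a nonconstant affine function $\phi\colon\R^n\to\R$, stored with a \emph{range} $\tau_\phi\in\{\tau_0,\tau_1\}$ and a \emph{mass} $m_\phi\in(0,1]$. It is \emph{young} if $\tau_\phi=\tau_0$, and \emph{old} otherwise. The state consists of a list $\cA$ of rows and a point $\bw\in\R^n$, which need not lie in $\cC$. For an affine function $f$ and a row $\phi$, let
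\begin{equation}\label{eq:H}
H\coloneqq\sum_{\phi\in\cA}\frac{\nabla\phi\nabla\phi^\top}{\tau_\phi},\qquad
\|f\|_*\coloneqq\|\nabla f\|_{H^{-1}},\qquad
\lambda_\phi\coloneqq\frac{\|\phi\|_*^2}{\tau_\phi}.
\end{equation}
The \emph{leverages} $\lambda_\phi$ are at most $1$, and their sum is at most $n$. A row is \emph{stale} if $|\phi(\bw)|>\tau_\phi$, and \emph{negligible} if $\lambda_\phi\le2^{-32}m_\phi$.

The state changes only through the operations of Algorithm~\ref{alg:base}. In the description of an operation, $\bw$, $\|\cdot\|_*$ and $\tau_\phi$ refer to the state just before it. The matrix $H$ stays positive definite, because \op{Relax} multiplies a summand of $H$ by a positive number and \op{Prune} removes a summand of leverage less than $1$.

\begin{algorithm}[ht]
\caption{\op{RONS} (Base Algorithm): initial state and operations.}\label{alg:base}
\begin{algorithmic}
\STATE \textbf{Initial state.} $\bw=\one/d$. The rows are $\bu\mapsto du_i-1$ for $i\in[n]$, all old and of mass $1$.
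\STATE $\op{Add}(f)$. \emph{Requires $f(\bw)=0$ and $0<\|f\|_*\le1$.}
\STATE \qquad Insert $f$ as a young row of mass $\|f\|_*^2$.
\STATE $\op{Step}(f)$. \emph{Requires $f(\bw)=0$, $\|f\|_*\le2$, and that nothing is stale.}
\STATE \qquad Set $\bw\leftarrow\bw+H^{-1}\nabla f$.
\STATE $\op{Relax}(\phi)$. \emph{Requires that $\phi$ is stale.}
\STATE \qquad Replace $\phi$ by $(\phi-\phi(\bw))/8$, with range $\tau_1$ and the same mass.
\STATE $\op{Prune}$.
\STATE \qquad Delete one negligible row, if there is any.
\STATE $\op{Cut}(\chi)$. \emph{Requires that $\chi$ is affine and nonconstant, and that nothing is stale.}
\STATE \qquad Let $f=(\chi-\chi(\bw))/\|\chi\|_*$. Call $\op{Add}(f)$, then $\op{Step}(2f)$, then \op{Prune}.
\end{algorithmic}
\end{algorithm}

\paragraph{A Distance with Linear Growth.}
In place of the usual $\frac12\|\bu-\bw\|_H^2$, we track
\begin{equation}\label{eq:B}
B(\bu)\coloneqq\sum_{\phi\in\cA}\left(2\mu(\phi(\bu))-\frac{\phi(\bu)\phi(\bw)}{\tau_\phi}+\frac{\phi(\bw)^2}{2\tau_\phi}\right).
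\end{equation}
This function responds to a Newton step exactly as the squared distance does, but it grows only linearly in $\bu$. Initially, $B(\bu)\le2\sum_{i\in[n]}|du_i-1|\le4d$ on $\cC$.

\begin{lemma}\label{lem:B}
Let $\bu\in\R^n$. At all times, $B(\bu)\ge0$ and $\|\bu-\bw\|_H\le B(\bu)+1$. The change in $B(\bu)$ is
\begin{itemize}
\item[(a)] $2\mu(f(\bu))$ under $\op{Add}(f)$;
\item[(b)] $-f(\bu)+\|f\|_*^2/2$ under $\op{Step}(f)$;
\item[(c)] at most $-\tau_\phi/5$ under $\op{Relax}(\phi)$;
\item[(d)] at most $0$ under \op{Prune};
\item[(e)] at most $2+4[\chi(\bw)-\chi(\bu)]_+/\|\chi\|_*$ under $\op{Cut}(\chi)$.
\end{itemize}
\end{lemma}

\paragraph{Counting Insertions.}
Let $W$ be the total mass inserted by \op{Add} so far, including the calls made by \op{Cut}. Let $N_0$ and $N_1$ be the numbers of relaxations of young and old rows, respectively.

\begin{lemma}\label{lem:mass}
If the current state satisfies $B\le\bar B$ on $\cC$, then
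\[
W\le d+2N_0+17\tau_0N_1+8\tau_0n\ln\frac{\sqrt{\tau_1}\,(2\bar B+2)}{d}.
\]
In particular, if $\bar B=O(d+T)$, then $W\le2N_0+17\tau_0N_1+O(L_T)$.
\end{lemma}

\subsection{A Standby Learner for Repair Rounds (\op{Standby})}\label{sec:standby}

One Newton step can make many repairs necessary. To bound the cost of every round, we make one repair per round and let another learner play in the meantime. The analysis can afford a constant amount of regret per repair, so a crude learner suffices. Algorithm~\ref{alg:standby} is a variant of the log-barrier method with linearized losses \cite{nesterov}, run with a constant step size.

\begin{algorithm}[ht]
\caption{\op{Standby}.}\label{alg:standby}
\begin{algorithmic}[1]
\STATE Set $\bth=d\one\in\R^d$.
\FOR{each round $t$ handed to \op{Standby}}
\STATE Let $\by=(1/\theta_1,\dots,1/\theta_d)$. Play $\bar\bu_t=\by/\|\by\|_1$ and observe $\br_t$.
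\STATE Set $\bth\leftarrow\bth-\br_t/(2\ip{\br_t}{\by})$.\label{line:dec}
\STATE While $\sum_i1/\theta_i>7$, set $\bth\leftarrow\bth+\one$.\label{line:inc}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:standby}
Over the first $N$ rounds handed to it, \op{Standby} has regret at most $3N+2d$ against every $\bu\in\cC$. It takes $O(d^2)$ time per round and $O(d)$ space.
\end{proposition}

\subsection{Final Algorithm and Guarantee}\label{sec:final}

\begin{algorithm}[ht]
\caption{\SR.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize \op{RONS} and \op{Standby}. Let $Z$ be the zero function on $\R^n$.
\FOR{$t=1,2,\dots$}
\IF{some row $\phi$ is stale}
\STATE Call $\op{Relax}(\phi)$. Hand the round to \op{Standby}.
\ELSIF{$\pi_i(\bw)<\|\pi_i\|_*$ for some $i\in[d]$}
\STATE Call $\op{Cut}(\pi_i)$. Hand the round to \op{Standby}.
\ELSIF{$\|Z\|_*>8$}
\STATE Choose $\chi\in\{Z,-Z\}$ with $\chi(\bw)\le0$, call $\op{Cut}(\chi)$, and reset $Z\leftarrow0$.\label{line:reset}
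\STATE Hand the round to \op{Standby}.
\ELSE
\STATE Play $\bu_t=\bw$, observe $\br_t$, and draw $\eps_t$.
\STATE Set $Z\leftarrow Z+\eps_tz_t$ and call $\op{Step}(z_t)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call a round of Algorithm~\ref{alg:main} a \emph{Newton round} if it takes the last branch. In such a round, $\pi_i(\bw)\ge\|\pi_i\|_*>0$ for all $i$. Hence $\bar\bw$ is a portfolio with positive entries, and, with norms taken at the start of the round,
\begin{equation}\label{eq:s}
s_t\coloneqq\|z_t\|_*^2\le\left(\frac{\sum_ir_{t,i}\|\pi_i\|_*}{\sum_ir_{t,i}\,\pi_i(\bw)}\right)^2\le1 .
\end{equation}
Every call therefore meets its requirements.

\paragraph{Regret Decomposition.}
Consider the first $T$ rounds. Let $\cN_T$ be the set of Newton rounds among them, and $N_c$ the number of calls to \op{Cut}. Let $Z_1,\dots,Z_{J-1}$ be the functions discarded on Line~\ref{line:reset}, and let $Z_J$ be the current $Z$. Define
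\[
M_T(\bu)\coloneqq\frac{\prod_{j=1}^J\cosh(Z_j(\bu)/2)}{\prod_{t\in\cN_T}\cosh(z_t(\bu)/2)} .
\]

\begin{lemma}\label{lem:decomp}
For every outcome of the signs and every $\bu\in\cC$, after round $T$ we have $B(\bu)\le4d+6T$ and
\[
\sum_{t\in\cN_T}\ln(1+z_t(\bu))\le\ln M_T(\bu)+\frac12\sum_{t\in\cN_T}s_t+4d+6N_c-\frac{\tau_0N_0+\tau_1N_1}5 .
\]
\end{lemma}

Randomness is needed only for the first two terms on the right.

\begin{lemma}\label{lem:mart}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T\ge1$,
\[
\int M_T\,\mathrm d\nu\le\frac2\delta
\qquad\text{and}\qquad
\frac12\sum_{t\in\cN_T}s_t\le81(N_c+1)+256\ln\frac2\delta .
\]
\end{lemma}

Each cut thus costs a constant. Lemma~\ref{lem:mass} bounds the number of cuts in terms of the relaxations, and the negative term in Lemma~\ref{lem:decomp} pays for those.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. For every $d\ge2$, every $\delta\in(0,1)$ and every adaptive market, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
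\[
\Reg_T(\bu)\le Cd\ln\Bigl(2+\frac Td\Bigr)+257\ln\frac2\delta
\qquad\text{for all }T\ge1\text{ and }\bu\in\cC .
\]
For every outcome of the signs, it takes $O(d^2)$ time in each round and $O(d^2)$ space.
\end{theorem}

The proof gives a coefficient of about $7.4\cdot10^5$ for $d\ln T$, and a bound of $2^{32}d$ on the number of rows. Since the theorem allows an adaptive market, we can also trade regret for time by batching.

\begin{corollary}\label{cor:batch}
For each $k\in[d]$, there is an algorithm that, after an $O(d^2)$ initialization, takes $O(d^2/k)$ time in each round and $O(d^2)$ space. For each $T$ and $\delta$, with probability at least $1-\delta$, its regret against every $\bu\in\cC$ is $O(kd\ln(2+T/d)+k\ln(1/\delta))$.
\end{corollary}

\subsection{A Deterministic Variant (\PR)}\label{sec:det}

Without the sketch, we give a round its own row when $s_t$ is at least of order $1/d$. The remaining rounds are merged, with reduced weights, into a single quadratic that is relaxed as a whole. This division of the rounds follows \cite{jss}. The saving in time comes from running it inside \op{RONS}.

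Let $\tau_2\coloneqq2^{24}d$. The \emph{pool} is an affine map $P$ from $\R^n$ to a Euclidean space whose dimension grows with time. Initially, $P(\bu)=d\bu-\one$. Define the matrix $Q$ by
\[
\|P(\bu)-P(\bv)\|_2^2=\tau_2\|\bu-\bv\|_Q^2,
\]
and add $Q$ to the matrix $H$ in \eqref{eq:H}. The pool is \emph{stale} if $\|P(\bw)\|_2>\tau_2$. The algorithm stores only the quadratic polynomial $\|P(\cdot)\|_2^2$. For the analysis, we add to $B(\bu)$ the summand
\[
b_P(\bu)\coloneqq2\sqrt{(\tau_2/16)^2+\|P(\bu)\|_2^2}-\frac{\ip{P(\bu)}{P(\bw)}}{\tau_2}+\frac{\|P(\bw)\|_2^2}{2\tau_2}.
\]

\begin{algorithm}[ht]
\caption{\PR.}\label{alg:det}
\begin{algorithmic}[1]
\STATE Initialize \op{RONS}, the pool, and \op{Standby}.
\FOR{each round $t$ not already handed to \op{Standby}}
\IF{the pool is stale}
\STATE Set $P\leftarrow(P-P(\bw))/8$. Hand rounds $t,\dots,t+d-1$ to \op{Standby}.\label{line:poolrelax}
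\ELSIF{some row $\phi$ is stale}
\STATE Call $\op{Relax}(\phi)$. Hand the round to \op{Standby}.
\ELSIF{$\pi_i(\bw)<\|\pi_i\|_*$ for some $i\in[d]$}
\STATE Call $\op{Cut}(\pi_i)$. Hand the round to \op{Standby}.
\ELSE
\STATE Play $\bu_t=\bw$ and observe $\br_t$. Let $s_t=\|z_t\|_*^2$ and $q_t=\|\nabla z_t\|_{Q^{-1}}^2$.
\STATE If $s_t>1/\tau_2$, call $\op{Add}(z_t/8)$.\label{line:add}
\STATE If $0<s_t\le1/\tau_2$, append the coordinate $\sqrt{\omega_t\tau_2}\,z_t$ to $P$, where $\omega_t=s_t/(68q_t)$.\label{line:append}
\STATE Call $\op{Step}(z_t)$, then \op{Prune}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Inequality \eqref{eq:s} holds in the last branch as before. Lines~\ref{line:add} and~\ref{line:append} can only increase $H$, and they make nothing stale because $z_t(\bw)=0$. So all calls again meet their requirements. Let $N_2$ be the number of executions of Line~\ref{line:poolrelax}.

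\begin{lemma}\label{lem:pool}
For Algorithm~\ref{alg:det}, Lemma~\ref{lem:B} holds as stated, and Lemma~\ref{lem:mass} holds with $N_1+dN_2$ in place of $N_1$. Moreover, $\|P(\bu)\|_2\le2B(\bu)$ at all times, and the change in $B(\bu)$ is
\begin{itemize}
\item[(f)] at most $-\tau_2/8$ on Line~\ref{line:poolrelax};
\item[(g)] at most $\mu(z_t(\bu))/4$ on Line~\ref{line:append}.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:det}
For every $d\ge2$, every sequence of returns, every $T\ge1$ and every $\bu\in\cC$, Algorithm~\ref{alg:det} satisfies $\Reg_T(\bu)\le O(d\ln(2+T/d))$. It is deterministic, and it takes $O(d^3)$ time in each round and $O(d^3)$ space.
\end{theorem}

\clearpage
\appendix

\section{Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
The case $z=-1$ is trivial. The function $z-\ln(1+z)-\ln\cosh(z/2)$ vanishes at $0$, so it suffices to show that its derivative $\frac z{1+z}-\frac12\tanh\frac z2$ has the sign of $z$. For $z\ge0$, we have $\frac12\tanh\frac z2\le\min\{\frac z4,\frac12\}\le\frac z{1+z}$. For $-1<z<0$, we have $\frac z{1+z}\le\frac z4\le\frac12\tanh\frac z2$.

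Similarly, $z-\ln(1+z)-z^2/4$ vanishes at $0$, and its derivative $\frac z{1+z}-\frac z2$ has the sign of $z$ on $(-1,1)$. This proves the second claim for $z\le1$. For $z\ge1$, concavity gives $\ln(1+z)\le z\ln2\le3z/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $\alpha\coloneqq d/(T+d)$. The set $(1-\alpha)\bu+\alpha\cC\subseteq\cC$ has measure $\alpha^n\ge(1+T/d)^{-d}$. Each $1+z_t$ is affine and nonnegative on $\cC$, so it is at least $(1-\alpha)(1+z_t(\bu))$ on this set. Finally, $(1-\alpha)^{|\cN|}\ge(1+d/T)^{-T}\ge e^{-d}$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:B} and~\ref{lem:mass} (Base Algorithm)}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
Fix a row $\phi$ and write $x\coloneqq\phi(\bu)$, $y\coloneqq\phi(\bw)$ and $\tau\coloneqq\tau_\phi$. Its summand in \eqref{eq:B} is
\begin{equation}\label{eq:b}
b=2\mu(x)-\frac{xy}\tau+\frac{y^2}{2\tau}
 =2\mu(x)-\frac{x^2}{2\tau}+\frac{(x-y)^2}{2\tau}.
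\end{equation}
The quantities $(x-y)^2/\tau$ of all the rows add up to $\|\bu-\bw\|_H^2$.

We first show that $|y|\le3\tau/2$ at all times. We have $y=0$ when the row is created and after it is relaxed. Otherwise $y$ changes only in a call to \op{Step}. Before such a call, $|y|\le\tau$. The call moves $\bw$ by some $\bv$ with $\|\bv\|_H\le2$, so it changes $y$ by $|\ip{\nabla\phi}{\bv}|\le\sqrt\tau\|\bv\|_H\le2\sqrt\tau\le\tau/2$. This proves the bound, and therefore
\begin{equation}\label{eq:blow}
b\ge2\mu(x)-\frac32|x|+\frac{y^2}{2\tau}.
\end{equation}

If $|x|\le1$, then $\mu(x)=x^2$, and \eqref{eq:b} gives $b\ge(x-y)^2/(2\tau)$. If $|x|>1$, then \eqref{eq:blow} gives $b\ge|x|/2$, and \eqref{eq:b} gives $(x-y)^2/\tau\le2b+x^2/\tau\le2b+4b^2/\tau$. In both cases,
\begin{equation}\label{eq:bpos}
b\ge0\qquad\text{and}\qquad(x-y)^2/\tau\le2b+b^2 .
\end{equation}
Summing over the rows yields $B(\bu)\ge0$ and $\|\bu-\bw\|_H^2\le2B(\bu)+B(\bu)^2\le(B(\bu)+1)^2$.

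(a) The new row has $y=0$, and the other summands do not change.

(b) By \eqref{eq:b}, $B(\bu)$ equals $\frac12\|\bu-\bw\|_H^2$ plus terms that do not involve $\bw$. Its change is therefore $-\ip{\nabla f}{\bu-\bw}+\|f\|_*^2/2$. Since $f(\bw)=0$, the inner product is $f(\bu)$.

(c) We have $2\mu(x)\ge2|x|-\frac12$ and $|y|>\tau$, so \eqref{eq:blow} gives $b\ge(|x|+|y|-1)/2$. After the relaxation, the summand is $2\mu((x-y)/8)\le(|x|+|y|)/4$. The decrease is at least $|y|/4-\frac12\ge\tau/5$.

(d) The deleted summand is nonnegative.

(e) The call $\op{Add}(f)$ adds at most $2|f(\bu)|$. It increases $H$, so afterwards $\|2f\|_*\le2$, and still nothing is stale. Thus $\op{Step}(2f)$ is allowed, and it adds at most $-2f(\bu)+2$. By (d), the total is at most $2+4[-f(\bu)]_+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
A relaxation multiplies the row's summand in $H$ by $\tau_0/(64\tau_1)=2^{-19}$ if the row is young, and by $1/64$ if it is old. For a set $S$ of young rows, let $H_S$ be obtained from $H$ by multiplying the summands of the rows in $S$ by $2^{-19}$. Then
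\begin{equation}\label{eq:sandwich}
2^{-19}H\preceq H_S\preceq H .
\end{equation}
Define
\[
\Psi\coloneqq\min_S\Psi(S),\qquad\text{where}\quad
\Psi(S)\coloneqq2\tau_0\ln\det H_S+\sum_{\phi\in S}m_\phi .
\]
A call to \op{Step} does not change $\Psi$. For each of the other operations, we mark the state after it by a prime, and bound $\Psi'(S)$ from below for an arbitrary set $S$ of rows that are young in that state. We use the identity $\det(A+\gamma\bv\bv^\top)=(1+\gamma\|\bv\|_{A^{-1}}^2)\det A$.

\emph{Adding a row $\phi$.} If $\phi\in S$, then $H'_S\succeq H_{S\setminus\{\phi\}}$, so $\Psi'(S)\ge\Psi(S\setminus\{\phi\})+m_\phi$. If $\phi\notin S$, then $H'_S=H_S+\nabla\phi\nabla\phi^\top/\tau_0$. By \eqref{eq:sandwich}, $\|\nabla\phi\|^2_{H_S^{-1}}\ge m_\phi$, so
\[
\Psi'(S)\ge\Psi(S)+2\tau_0\ln(1+m_\phi/\tau_0)\ge\Psi(S)+m_\phi .
\]
Hence $\Psi'\ge\Psi+m_\phi$.

\emph{Relaxing a young row $\phi$.} Here $H'_S=H_{S\cup\{\phi\}}$, so $\Psi'(S)=\Psi(S\cup\{\phi\})-m_\phi$. Hence $\Psi'\ge\Psi-1$.

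\emph{Relaxing an old row $\phi$.} Here $H'_S=H_S-\frac{63}{64}\nabla\phi\nabla\phi^\top/\tau_1$. Since $H_S\succeq\nabla\phi\nabla\phi^\top/\tau_1$, we have $\|\nabla\phi\|^2_{H_S^{-1}}\le\tau_1$, so $\det H'_S\ge\frac1{64}\det H_S$. Hence $\Psi'\ge\Psi-2\tau_0\ln64\ge\Psi-8.5\tau_0$.

\emph{Deleting a negligible row $\phi$.} Here $H'_S=H_S-\nabla\phi\nabla\phi^\top/\tau_\phi$. By \eqref{eq:sandwich},
\[
\|\nabla\phi\|^2_{H_S^{-1}}/\tau_\phi\le2^{19}\lambda_\phi\le2^{-13}m_\phi .
\]
Since $\ln(1-a)\ge-2a$ on $[0,\frac12]$, we get $\Psi'\ge\Psi-4\tau_02^{-13}m_\phi=\Psi-m_\phi/2$.

Let $H_{\mathrm{init}}$ be the initial matrix. There are no young rows at the start, so initially $\Psi=2\tau_0\ln\det H_{\mathrm{init}}$. At any time, $\Psi\le\Psi(\emptyset)=2\tau_0\ln\det H$. The deleted rows have total mass at most $W+n$. Summing the four estimates gives
\[
W-\frac{W+n}2-N_0-8.5\tau_0N_1\le2\tau_0\ln\frac{\det H}{\det H_{\mathrm{init}}}.
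\]
It remains to bound the determinants. We have $H_{\mathrm{init}}\succeq d^2I/\tau_1$. The points $\bm0$ and $\be_i$ lie in $\cC$, so Lemma~\ref{lem:B} gives $\sqrt{H_{ii}}\le\|\be_i-\bw\|_H+\|\bw\|_H\le2\bar B+2$. By Hadamard's inequality,
\[
\ln\frac{\det H}{\det H_{\mathrm{init}}}\le2n\ln\frac{\sqrt{\tau_1}\,(2\bar B+2)}d .
\]
The last two displays imply the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Randomized Algorithm)}

We prove the theorem first, and then the three statements it still relies on.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Regret.} Work on the event of Lemma~\ref{lem:mart}, and fix $T$. In the second inequality of Lemma~\ref{lem:decomp}, the only term on the right that depends on $\bu$ is $\ln M_T(\bu)$. Exponentiate that inequality, integrate it against $\nu$, and apply Lemmas~\ref{lem:volume} and~\ref{lem:mart}. For every $\bu\in\cC$, this gives
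\[
\sum_{t\in\cN_T}\ln(1+z_t(\bu))\le d\ln\Bigl(1+\frac Td\Bigr)+5d+81+257\ln\frac2\delta+87N_c-\frac{\tau_0N_0+\tau_1N_1}5 .
\]
The other $N_c+N_0+N_1$ rounds are played by \op{Standby}. By Proposition~\ref{prop:standby},
\[
\Reg_T(\bu)\le O(L_T)+257\ln\frac2\delta+90N_c+\Bigl(3-\frac{\tau_0}5\Bigr)N_0+\Bigl(3-\frac{\tau_1}5\Bigr)N_1 .
\]
Rows are inserted only by \op{Cut} and have mass $1$, so $N_c=W$. Lemma~\ref{lem:mass} with $\bar B=4d+6T$ gives $N_c\le2N_0+17\tau_0N_1+O(L_T)$. After this substitution, the coefficients of $N_0$ and $N_1$ are
\[
183-\frac{\tau_0}5=183-204.8<0
\qquad\text{and}\qquad
1530\tau_0+3-\frac{\tau_1}5=1566723-1677721.6<0 .
\]
The regret bound follows.

\emph{Cost.} Consider a call to \op{Cut}. If its \op{Prune} deletes a row, the call leaves $|\cA|$ unchanged. Otherwise no row is negligible, and $2^{-32}|\cA|\le\sum_\phi\lambda_\phi\le n$. By induction, $|\cA|\le2^{32}n$ at the end of every round.

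We store $\bw$, $Z$, the rows, $H^{-1}$, and $\|\phi\|_*^2$ for each row. These are $O(d^2)$ numbers. A round changes $H$ by at most two rank-one matrices. For each such change, the Sherman--Morrison formula gives the change of $H^{-1}$ in the form $\gamma\bv\bv^\top$, in $O(d^2)$ time. The stored value $\|\phi\|_*^2$ of an unmodified row then changes by $\gamma\ip{\nabla\phi}{\bv}^2$, which takes $O(d)$ time per row. For the one new or relaxed row, we compute it directly in $O(d^2)$ time.

Evaluating all rows at $\bw$ takes $O(d^2)$ time. The numbers $\|\pi_i\|_*^2$ are the diagonal entries of $H^{-1}$ and $\one^\top H^{-1}\one$. What remains is a constant number of matrix--vector products and at most one round of \op{Standby}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:standby}]
Line~\ref{line:dec} multiplies $\theta_i$ by $1-a_i/2$, where the numbers $a_i\coloneqq r_{t,i}y_i/\ip{\br_t}{\by}$ are nonnegative and sum to $1$. So $\bth$ stays positive, and this line multiplies $\prod_i\theta_i$ by at least $1/2$. Each increment on Line~\ref{line:inc} multiplies the same product by $\prod_i(1+1/\theta_i)\ge1+\sum_i1/\theta_i>8$. If $K$ increments are made in $N$ rounds, then
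\[
8^K2^{-N}d^d\le\prod_i\theta_i\le(d+K)^d\le d^de^K .
\]
Since $8/e>2$, it follows that $K\le N$.

Write $\by_t$ for the vector $\by$ of round $t$, and let $\rho_t\coloneqq\ip{\br_t}{\bar\bu}/\ip{\br_t}{\by_t}$. After the $N$ rounds, $0\le\ip{\bth}{\bar\bu}=d+K-\frac12\sum_t\rho_t$. Since $\|\by_t\|_1\le7$, the regret in round $t$ is at most $\ln(7\rho_t)\le\ln7-1+\rho_t\le1+\rho_t$. The total is at most $N+2(d+N)$.

After $d$ increments within one round, $\sum_i1/\theta_i\le1$. So a round has at most $d$ increments, each of cost $O(d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
We apply Lemma~\ref{lem:B} to each round.
\begin{itemize}
\item For $\op{Cut}(\pi_i)$, we have $\pi_i(\bu)\ge0$ and $\pi_i(\bw)<\|\pi_i\|_*$. So $B(\bu)$ increases by at most $6$.
\item For the cut on Line~\ref{line:reset}, we have $\chi(\bw)\le0$ and $\|\chi\|_*>8$. So $B(\bu)$ increases by at most $2+|Z(\bu)|/2$.
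\item In a Newton round, $B(\bu)$ changes by $s_t/2-z_t(\bu)$.
\end{itemize}
There are $J-1$ cuts of the second kind. Adding the effect of the relaxations and the initial bound $4d$, we get
\begin{equation}\label{eq:tele}
B(\bu)+\sum_{t\in\cN_T}z_t(\bu)\le4d+\frac12\sum_{t\in\cN_T}s_t+6N_c+\sum_{j<J}\Bigl(\frac{|Z_j(\bu)|}2-4\Bigr)-\frac{\tau_0N_0+\tau_1N_1}5 .
\end{equation}
Each Newton round contributes to exactly one $Z_j$, so $\sum_j|Z_j(\bu)|\le\sum_{t\in\cN_T}|z_t(\bu)|$. Also, $s_t\le1$, and $|z|/2-z\le3/2$ for $z\ge-1$. Hence $B(\bu)\le4d+2|\cN_T|+6N_c\le4d+6T$.

For the second claim, use $|x|\le\ln\cosh x+\ln2$ and $\cosh x\ge1$ to bound the sum over $j<J$ in \eqref{eq:tele} by $\sum_{j\le J}\ln\cosh(Z_j(\bu)/2)$. Drop $B(\bu)\ge0$, subtract $\sum_{t\in\cN_T}\ln\cosh(z_t(\bu)/2)$ from both sides, and apply Lemma~\ref{lem:scalar} on the left.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
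Let $\cF_t$ be generated by $\br_1,\eps_1,\dots,\br_t,\eps_t,\br_{t+1}$, where signs are also drawn, and ignored, in standby rounds. The state at the start of round $t$, the branch taken in that round, and $z_t$ are all $\cF_{t-1}$-measurable. The sign $\eps_t$ is independent of $\cF_{t-1}$.

\emph{First bound.} Fix $\bu$. A reset of $Z$ only adds a factor $\cosh0=1$, so $M_t(\bu)$ changes only in Newton rounds. In such a round, with $Z$ taken at its start,
\[
\frac{M_t(\bu)}{M_{t-1}(\bu)}=\frac{\cosh\bigl((Z(\bu)+\eps_tz_t(\bu))/2\bigr)}{\cosh(Z(\bu)/2)\,\cosh(z_t(\bu)/2)} .
\]
By \eqref{eq:cosh}, this ratio has conditional mean $1$. By Tonelli's theorem, $\int M_t\,\mathrm d\nu$ is a nonnegative martingale that starts at $1$. Ville's inequality shows that the first bound fails with probability at most $\delta/2$.

\emph{Second bound.} For a Newton round $t$, let $H_t$ and $\bv_t$ be the values of $H$ and $\nabla Z$ at its start, and put $\xi_t\coloneqq2\eps_t\bv_t^\top H_t^{-1}\nabla z_t$. Since $\|\bv_t\|_{H_t^{-1}}\le8$, we have $\xi_t^2\le256s_t$. Using $\cosh x\le e^{x^2/2}$,
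\[
\E\bigl[e^{-\xi_t/256}\,\big|\,\cF_{t-1}\bigr]=\cosh(|\xi_t|/256)\le e^{s_t/512}.
\]
Thus $\exp\bigl(-\frac1{256}\sum_{t\in\cN_T}(\xi_t+s_t/2)\bigr)$ is a nonnegative supermartingale in $T$. By Ville's inequality, with probability at least $1-\delta/2$, for all $T$,
\begin{equation}\label{eq:stab}
\frac12\sum_{t\in\cN_T}s_t\le\sum_{t\in\cN_T}(s_t+\xi_t)+256\ln\frac2\delta .
\end{equation}
Now observe that
\[
s_t+\xi_t=\|\bv_t+\eps_t\nabla z_t\|^2_{H_t^{-1}}-\|\bv_t\|^2_{H_t^{-1}} .
\]
The cuts split $\cN_T$ into at most $N_c+1$ groups. If $t<t'$ are consecutive Newton rounds in one group, only relaxations occur between them. So $\bv_{t'}=\bv_t+\eps_t\nabla z_t$ and $H_{t'}\preceq H_t$, and hence $\|\bv_t+\eps_t\nabla z_t\|_{H_t^{-1}}\le\|\bv_{t'}\|_{H_{t'}^{-1}}$. By telescoping, the sum of $s_t+\xi_t$ over a group is at most the value of $\|\bv_t+\eps_t\nabla z_t\|^2_{H_t^{-1}}$ in its last round. This value is at most $(8+1)^2=81$. Substituting in \eqref{eq:stab} and taking a union bound proves the lemma.
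\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Divide time into blocks of $k$ rounds. As in prediction with delays \cite{wo}, run two independent copies of Algorithm~\ref{alg:main}, one for the odd blocks and one for the even blocks. Throughout a block $I$, play the portfolio $\bv$ proposed by its copy. Then give that copy the return vector
\[
\tilde\br\coloneqq\frac1k\sum_{t\in I}\frac{\br_t}{\ip{\br_t}{\bar\bv}},
\]
and spread its $O(d^2)$ operations over the next block. A round costs $O(d+d^2/k)=O(d^2/k)$.

Since $\ip{\tilde\br}{\bar\bv}=1$, Jensen's inequality gives
\[
\sum_{t\in I}\ln\frac{\ip{\br_t}{\bar\bu}}{\ip{\br_t}{\bar\bv}}\le k\ln\frac{\ip{\tilde\br}{\bar\bu}}{\ip{\tilde\br}{\bar\bv}} .
\]
For a given $T$, complete the last block with returns equal to $\one$, which contribute no regret. The regret is then at most $k$ times the sum of the regrets of the two copies. Each copy faces an adaptive market for at most $T$ rounds, and we apply Theorem~\ref{thm:main} to it with $\delta/2$.
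\end{proof}

\section{Proof of Theorem~\ref{thm:det} (Deterministic Algorithm)}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
\emph{Regret.} Fix $T$ and $\bu\in\cC$. Define $\cN_T$ and $N_c$ as in \S\ref{sec:final}, and let $N'\coloneqq N_1+dN_2$. Initially $\|P(\bu)\|_2\le2d$, so $B(\bu)\le4d+\tau_2/8+4d\le2^{22}d$.

We have $2\mu(z/8)\le\mu(z)/4$. By parts (a), (b), (d) and (g) of Lemmas~\ref{lem:B} and~\ref{lem:pool}, a Newton round therefore changes $B(\bu)$ by at most
\[
\mu(z_t(\bu))/4-z_t(\bu)+s_t/2 .
\]
This is at most $2$. By Lemma~\ref{lem:scalar}, it is also at most $s_t/2-\ln(1+z_t(\bu))$. Each cut adds at most $6$, as in the proof of Lemma~\ref{lem:decomp}. It follows that $B\le\bar B\coloneqq2^{22}d+6T$ on $\cC$ after round $T$.

Now sum all the changes, using $B\ge0$ and $\tau_2/8\ge d\tau_1/5$. Add the regret of \op{Standby}, which plays at most $N_c+N_0+N'$ rounds. This gives
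\begin{equation}\label{eq:det}
\Reg_T(\bu)\le O(d)+\frac12\sum_{t\in\cN_T}s_t+9N_c+\Bigl(3-\frac{\tau_0}5\Bigr)N_0+\Bigl(3-\frac{\tau_1}5\Bigr)N' .
\end{equation}

A row inserted on Line~\ref{line:add} has mass $s_t/64$, and a row inserted by a cut has mass $1$. So $9N_c$ and the terms $s_t/2$ with $s_t>1/\tau_2$ add up to at most $32W$. By Lemmas~\ref{lem:mass} and~\ref{lem:pool},
\[
32W\le64N_0+544\tau_0N'+O(L_T).
\]

For the remaining terms, we track $\ln\det Q$. Line~\ref{line:append} adds $\omega_t\nabla z_t\nabla z_t^\top$ to $Q$, which raises $\ln\det Q$ by $\ln(1+s_t/68)\ge s_t/136$. Line~\ref{line:poolrelax} lowers it by $n\ln64$. Initially $\tau_2Q=d^2I$. After round $T$, Lemma~\ref{lem:pool} gives $\tau_2Q_{ii}=\|P(\be_i)-P(\bm0)\|_2^2\le(4\bar B)^2$. By Hadamard's inequality,
\[
\frac12\sum_{t\in\cN_T:\,s_t\le1/\tau_2}s_t\le68\Bigl(2n\ln\frac{4\bar B}d+nN_2\ln64\Bigr)\le O(L_T)+283N' .
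\]
After substituting these two bounds in \eqref{eq:det}, the coefficients of $N_0$ and $N'$ are $67-\tau_0/5<0$ and $544\tau_0+286-\tau_1/5<0$. Hence $\Reg_T(\bu)\le O(L_T)$.

\emph{Cost.} Every mass is at least $1/(64\tau_2)=2^{-30}/d$. If no row is negligible, then $2^{-62}|\cA|/d\le\sum_\phi\lambda_\phi\le n$. Each \op{Add} is followed by a \op{Prune} in the same round, so by induction $|\cA|\le2^{62}d^2$ at the end of every round. The rows thus take $O(d^3)$ space.

The polynomial $\|P(\cdot)\|_2^2$ takes $O(d^2)$ space and determines both $Q$ and $\|P(\bw)\|_2$. Line~\ref{line:append} adds $\omega_t\tau_2z_t^2$ to it, and Line~\ref{line:poolrelax} replaces it by $\tau_2\|\cdot-\bw\|_Q^2/64$.

Apart from Line~\ref{line:poolrelax}, a round changes $H$ by at most two rank-one matrices. The updates described in the proof of Theorem~\ref{thm:main} then cost $O(d^2+d|\cA|)=O(d^3)$, and computing $q_t$ costs $O(d^3)$. After Line~\ref{line:poolrelax}, we recompute $H$, $H^{-1}$ and all the leverages in $O(d^4)$ operations. We spread this work over the $d$ rounds handed to \op{Standby}, during which the state is not used.
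\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Write $\bx\coloneqq P(\bu)$, $\by\coloneqq P(\bw)$ and $\rho\coloneqq\sqrt{(\tau_2/16)^2+\|\bx\|_2^2}$. Then
\begin{equation}\label{eq:bP}
b_P(\bu)=2\rho-\frac{\|\bx\|_2^2}{2\tau_2}+\frac12\|\bu-\bw\|_Q^2 .
\end{equation}
We have $\by=\bm0$ initially and after Line~\ref{line:poolrelax}, and Line~\ref{line:append} appends a zero to $\by$. A call to \op{Step} starts from $\|\by\|_2\le\tau_2$. Since $Q\preceq H$, it moves $\by$ by at most $2\sqrt{\tau_2}$. So $\|\by\|_2\le3\tau_2/2$ at all times, and
\begin{equation}\label{eq:bPlow}
b_P(\bu)\ge\frac{\|\bx\|_2}2+\frac{\|\by\|_2^2}{2\tau_2}\ge0 .
\end{equation}

\emph{Extension of Lemma~\ref{lem:B}.} The estimates for individual rows are unchanged. By \eqref{eq:bP} and \eqref{eq:bPlow},
\[
\|\bu-\bw\|_Q^2\le2b_P(\bu)+4b_P(\bu)^2/\tau_2\le2b_P(\bu)+b_P(\bu)^2 .
\]
So the pool satisfies the analogue of \eqref{eq:bpos}. Summing over the rows and the pool gives the first two assertions of Lemma~\ref{lem:B}, and \eqref{eq:bPlow} gives $\|P(\bu)\|_2\le2B(\bu)$. By \eqref{eq:bP}, $B(\bu)$ still depends on $\bw$ only through $\frac12\|\bu-\bw\|_H^2$, which gives (b). The operations in (a), (c) and (d) do not affect $b_P$, and (e) follows as before.

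\emph{Extension of Lemma~\ref{lem:mass}.} Include $Q$ in every matrix $H_S$. The four estimates in the proof of that lemma and the determinant bound remain valid. Line~\ref{line:append} increases every $H_S$, so it does not decrease $\Psi$. Line~\ref{line:poolrelax} gives $H'_S\succeq H_S/64$, so it lowers $\Psi$ by at most $2\tau_0n\ln64\le8.5\tau_0d$. This is the allowance for $d$ relaxations of old rows.

(f) Here $\|\by\|_2>\tau_2$, so \eqref{eq:bPlow} gives $b_P(\bu)\ge(\|\bx\|_2+\|\by\|_2)/2$. After the line is executed, the summand is at most $\tau_2/8+(\|\bx\|_2+\|\by\|_2)/4$. The decrease is at least $\|\by\|_2/4-\tau_2/8\ge\tau_2/8$.

(g) Let $z\coloneqq z_t(\bu)$. The new coordinate of $\by$ is zero, so $b_P(\bu)$ increases by
\[
\Delta=2\sqrt{\rho^2+\omega_t\tau_2z^2}-2\rho\le\frac{\omega_t\tau_2z^2}\rho .
\]
Since $Q\preceq H$, we have $s_t\le q_t$ and $\omega_t\le1/68$. Together with $\rho\ge\tau_2/16$, this gives $\Delta\le z^2/4$.

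The pool is not stale, so $\|\bx-\by\|_2\le\rho+\tau_2\le17\rho$. Hence $|z|\le\sqrt{q_t}\,\|\bu-\bw\|_Q\le17\rho\sqrt{q_t/\tau_2}$, and
\[
\Delta\le17\omega_t\sqrt{q_t\tau_2}\,|z|=\frac{s_t}4\sqrt{\frac{\tau_2}{q_t}}\,|z|\le\frac{\sqrt{s_t\tau_2}}4\,|z|\le\frac{|z|}4 .
\]
The two bounds together give $\Delta\le\mu(z)/4$.
\end{proof}

\end{document}
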